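# Exposing the Topological Defects of Disentanglement via a Single Cross-Fade

Claude

*Autonomous unpublished manuscript*

## Abstract

A common goal in representation learning is to store the pose of an object in one latent subspace and its identity in another. Bouchacourt, Ibrahim and Deny (2021) proved that no continuous encoder achieves this for a finite group acting on $\mathbb{R}^N$. Here we prove their theorem in a few lines of one-variable calculus. Fade an image into a transformed copy of itself. Along the fade, each pose coordinate is continuous and takes finitely many values, so it is constant by the intermediate value theorem. The two images therefore receive the same code. This argument covers every action, and it needs no asymmetric image, homeomorphism or count of connected components. It also bounds the reconstruction error of encoders that are only approximately disentangled.

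## 1 Introduction

A digit and a rotated copy of it show the same shape in two poses. A disentangled representation should record the shape and the pose in separate latent variables. Higgins et al. (2018) formulated this requirement with group actions (App. A recalls the vocabulary). Bouchacourt et al. (2021, Theorem 1) then showed that, for a finite group acting on image space, it is incompatible with continuity of the encoder.

Their proof determines the topology of the set of all pose codes and compares it with the topology of image space. We show that it is enough to look at two images and the segment between them. The underlying obstruction, that a continuous map cannot move between finitely many values, is theirs. Our contribution is a shorter route to it, under fewer hypotheses.

## 2 Limitations of Existing Proofs

Let a finite group $G$ act on $\mathbb{R}^N$ and on a latent space $Z_E$. An encoder is a map $f=(f_E,f_I):\mathbb{R}^N\to Z_E\times Z_I$, where $f_E$ is the pose code and $f_I$ is the identity code. We take $Z_E$ and $Z_I$ to be Euclidean, and treat arbitrary latent spaces in App. B.2. Bouchacourt et al. (2021, App. C.1) require the following of a disentangling encoder.

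- **(a)** The pose code is equivariant: $f_E(gx)=g f_E(x)$ for all $g,x$.
- **(b)** The pose code does not reveal the orbit: if $x$ and $y$ lie in different orbits, then $f_E(y)=h f_E(x)$ for some $h\in G$.
- **(c)** The identity code is invariant: $f_I(gx)=f_I(x)$ for all $g,x$.
- **(d)** The identity code takes different values on different orbits.
- **(e)** The encoder is continuous and injective, with a continuous inverse on its image.

Their theorem states that these conditions cannot all hold. It is implicit that the group moves at least one image (see App. B.4). We know of two earlier arguments.

**Counting components.** The original proof has six steps.

1. Choose an image with trivial stabilizer.
2. Show that $f_E$ is injective on its orbit.
3. Argue that this restriction is a homeomorphism, so that its image consists of $|G|$ isolated points.
4. Use (b) to place all other pose codes in the same set.
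5. Deduce, through the projection onto $Z_E$, that the image of $f$ has at least $|G|$ components.
6. Contradict the connectedness of $\mathbb{R}^N$, using that $f$ is a homeomorphism.

The image in step 1 is assumed to exist. There is none if the action is not faithful, and for faithful actions by homeomorphisms its existence rests on a theorem of Newman (1931). One can repair this by starting from any orbit with at least two points, but the six steps remain.

**Finding a symmetric image.** Bouchacourt et al. (2021, Sec. 3.1) also give an example based on the black image, whose orbit is a single point. This argument is very short, needs no continuity, and extends to all linear actions. It does not prove the full theorem, because a general action may have no symmetric image (App. B.4). Even for actions by homeomorphisms, producing one is a matter for Smith theory (Bredon, 1972, Ch. III).

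Both arguments thus begin with a special image, either asymmetric or symmetric. The argument of the next section starts from any image.

## 3 Simplifying the Impossibility Proof

### 3.1 Impossibility from a Single Cross-Fade

We borrow the three-pixel setting of Bouchacourt et al., in which $G$ shifts the pixels cyclically. The image $[1,0,0]$ fades into its translate $[0,1,0]$ through

$$[\,1-t,\ t,\ 0\,],\qquad 0\le t\le 1 .$$

Watch one unit of the pose code during this fade. There are at most three pose codes, so the unit takes at most three values. If it took two different values, continuity would force it to take all the values in between. Hence no pose unit moves. The identity code is also the same at both ends, because it ignores translations. The encoder therefore cannot tell $[1,0,0]$ from $[0,1,0]$.

The general case is no longer than this example (App. B.1).

**Theorem 1:** *Let a finite group $G$ act on $\mathbb{R}^N$ in any way. If $f$ satisfies (a), (b) and (c), and $f_E$ is continuous, then*

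$$f(gx)=f(x)\qquad\text{for all } g\in G,\ x\in\mathbb{R}^N .$$

*In particular, unless the action is trivial, $f$ is not injective, and no encoder satisfies (a)–(e).*

Of the six steps above, the proof keeps step 4 and replaces step 6 with the intermediate value theorem. The other four steps serve to bound the number of components from below. We only need to bound the number of pose codes from above, and the definition gives that bound directly.

### 3.2 Where the Defects Arise

The proof only evaluates the encoder on a segment, and any other path from $x$ to $gx$ would serve as well. So if an encoder satisfies (a)–(c) on a $G$-stable set of images and distinguishes $x$ from $gx$, its pose code has a discontinuity on every path joining them in that set.

Removing the symmetric images therefore need not remove the defects. In the example, the symmetric images are the uniform ones, and the fade $[1-t,t,0]$ contains none of them.

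## 4 Illustration on Approximate Disentanglement

A trained encoder meets the definition only up to some error. Its pose codes may form small clusters, and its identity code may vary slightly along an orbit. The cross-fade still applies, because a continuous code cannot jump from one cluster to another (App. B.3).

**Proposition 2:** *Let $P\subset Z_E$ be a set whose distinct points are at distance at least $\delta$, and let $0\le\varepsilon<\delta/2$. Suppose that, along some path from $x$ to $gx$, the code $f_E$ is continuous and each of its values lies within $\varepsilon$ of a point of $P$. Suppose also that $\|f_I(gx)-f_I(x)\|\le\eta$. Then every $L$-Lipschitz decoder $D$ satisfies*

$$\max_{y\in\{x,\,gx\}}\|D(f(y))-y\|\ \ge\ \frac{\|gx-x\|-L(2\varepsilon+\eta)}{2}.$$

For a fixed $L$, the bound approaches half the distance between the two poses as disentanglement becomes exact.

## 5 Discussion

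Topological constraints on encoders have been found in several settings. De Haan and Falorsi (2018) use homotopy groups to rule out continuous encoders onto topologically nontrivial manifolds. Dym et al. (2024, Theorem 2.8) use connectedness to show that a continuity-preserving frame for a finite group must average over the whole group, when the points with trivial stabilizer form a connected set. The symmetric-image argument is an instance of Curie's principle, that an equivariant map cannot reduce symmetry (Smidt et al., 2021). Conversely, when continuity is not required, every free action splits into class and pose (Marchetti et al., 2023).

The closest work is Bouchacourt et al. (2021), to whom the theorem and the connectedness obstruction are due. Following a path from an object to a transformed copy is also an existing idea. Zhang et al. (2020) rotate a point set onto a relabelled copy of itself to exhibit a discontinuity in set decoders. What we add is the observation that one such path proves the whole impossibility theorem, so that most of the original proof can be dropped. Condition (d) and the continuity of $f_I$, of the decoder and of the action play no role in Theorem 1.

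The argument also isolates the requirement that fails. Condition (b) is what confines the pose code to a finite set. The distributed operators proposed by Bouchacourt et al. keep equivariance and give up (b), which leaves the code free to move during the fade. For continuous groups the set of pose codes need not be finite, and our argument does not apply.

## References

D. Bouchacourt, M. Ibrahim and S. Deny. Addressing the topological defects of disentanglement via distributed operators. arXiv:2102.05623, 2021.

G. E. Bredon. *Introduction to Compact Transformation Groups.* Academic Press, 1972.

P. de Haan and L. Falorsi. Topological constraints on homeomorphic auto-encoding. arXiv:1812.10783, 2018.

N. Dym, H. Lawrence and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024. arXiv:2402.16077.

I. Higgins, D. Amos, D. Pfau, S. Racanière, L. Matthey, D. Rezende and A. Lerchner. Towards a definition of disentangled representations. arXiv:1812.02230, 2018.

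G. L. Marchetti, G. Tegnér, A. Varava and D. Kragic. Equivariant representation learning via class-pose decomposition. *AISTATS*, 2023. arXiv:2207.03116.

M. H. A. Newman. A theorem on periodic transformations of spaces. *Quarterly Journal of Mathematics*, 2:1–8, 1931.

W. Rudin. *Principles of Mathematical Analysis.* McGraw-Hill, third edition, 1976.

T. E. Smidt, M. Geiger and B. K. Miller. Finding symmetry breaking order parameters with Euclidean neural networks. *Physical Review Research*, 2021. arXiv:2007.02005.

Y. Zhang, J. Hare and A. Prügel-Bennett. FSPool: Learning set representations with featurewise sort pooling. *ICLR*, 2020. arXiv:1906.02795.

# Appendix

## A Prerequisites in Group Theory and Calculus

**Actions and orbits.** An action of $G$ on a set is a map $(g,x)\mapsto gx$ with $ex=x$ and $g(hx)=(gh)x$. We assume neither linearity nor continuity. The orbit of $x$ is $Gx=\{gx:g\in G\}$, which has at most $|G|$ points. The stabilizer of $x$ is $\{g:gx=x\}$, and $x$ is symmetric if its stabilizer is not $\{e\}$. An action is free if no point is symmetric, faithful if only $e$ fixes every point, and trivial if every element fixes every point.

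**Intermediate value theorem.** A continuous function $u:[0,1]\to\mathbb{R}$ takes every value between $u(0)$ and $u(1)$ (Rudin, 1976, Theorem 4.23). This is the only theorem our proofs invoke.

## B Simplifying the Impossibility Proof: Formal Proofs

### B.1 Proof of Theorem 1

Fix $x$ and $g$. All values of $f_E$ lie in the finite set $Gf_E(x)$, by (a) on the orbit of $x$ and by (b) elsewhere. Hence each real coordinate $u$ of

$$t\longmapsto f_E\big((1-t)\,x+t\,(gx)\big),\qquad 0\le t\le1,$$

is continuous and takes finitely many values. The intermediate value theorem forces $u(0)=u(1)$. Thus $f_E(x)=f_E(gx)$, and (c) gives $f(x)=f(gx)$. ∎

### B.2 Arbitrary latent spaces

The proof above uses coordinates on $Z_E$, as are available in any real or complex latent subspace. One may also read the original theorem as allowing arbitrary topological spaces $Z_E$ and $Z_I$. In that case the continuous inverse $D$ provided by (e) lets us use pixel coordinates instead.

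Assume (a)–(e) and fix $x$ and $g$. For each $y$ we have $f_E(y)=hf_E(x)$ for some $h$, so $(f_E(y),f_I(x))=f(hx)$ by (a) and (c). Therefore

$$r(y)=D\big(f_E(y),f_I(x)\big)$$

is well defined and continuous, with values in the finite set $Gx\subset\mathbb{R}^N$. The same cross-fade gives $r(x)=r(gx)$. Since $r(x)=x$ and $r(gx)=gx$, the action is trivial. ∎

### B.3 Proof of Proposition 2

Let $\gamma:[0,1]\to\mathbb{R}^N$ be the path. Choose $p\in P$ within $\varepsilon$ of $f_E(x)$, and put $u(t)=\|f_E(\gamma(t))-p\|$. Each $f_E(\gamma(t))$ is within $\varepsilon$ of either $p$ or another point of $P$, so $u(t)\le\varepsilon$ or $u(t)\ge\delta-\varepsilon$. The continuous function $u$ thus omits the nonempty interval $(\varepsilon,\delta-\varepsilon)$. Since $u(0)\le\varepsilon$, the intermediate value theorem gives $u(1)\le\varepsilon$.

It follows that $\|f(gx)-f(x)\|\le2\varepsilon+\eta$. By the triangle inequality,

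$$\|gx-x\|\ \le\ \|gx-D(f(gx))\|+L(2\varepsilon+\eta)+\|D(f(x))-x\|,$$

which gives the stated bound. ∎

### B.4 The remaining hypotheses are needed

In these examples $G=\{e,g\}$, the latent spaces are $Z_E=Z_I=\mathbb{R}$, and $g$ acts on $Z_E$ by negation.

**Nontrivial action.** If $gx=x$ on $\mathbb{R}$, then $f(x)=(0,x)$ satisfies (a)–(e).

**Injectivity.** If $gx=-x$ on $\mathbb{R}$, then $f(x)=(0,|x|)$ is continuous and satisfies (a)–(d). It collapses each orbit, as Theorem 1 predicts.

**A path between the two images.** If $gx=-x$ on $\mathbb{R}\setminus\{0\}$, then $f(x)=(x/|x|,\,|x|)$ satisfies (a)–(e) on that domain.

**Continuity.** The rule $gx=x+(-1)^{\lfloor x\rfloor}$ defines an action on $\mathbb{R}$ with no symmetric point. The encoder $f(x)=\big((-1)^{\lfloor x\rfloor},\,\min(x,gx)\big)$ is injective and satisfies (a)–(d). Hence no argument that ignores continuity can prove the theorem for all actions.
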